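# A Short Convergence Proof for Decentralized Zeroth-Order Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning a model that several agents train together is a nested problem, because each candidate hyperparameter is judged through the model it produces. The DZBO algorithm of Anonymous (2027) solves such problems when the agents can only evaluate losses and exchange messages with neighbors. Its main theorem bounds the average expected squared hypergradient by $\mathcal O(K^{-1/2})$ after $K$ outer steps. The original proof solves two coupled recursions for the lower level and three for the sensitivity oracle, and then aligns several intermediate targets. We prove the same theorem with one scalar recursion for each of these subroutines. Both come from one inequality: up to second order in the step size, a gossip step is at least as good as any purely local step with the same network average. The proof is elementary, treats all three modes of DZBO together, and recovers the $\mathcal O(\epsilon^{-3})$ query and communication bounds. It also removes the original thresholds on the horizon, the outer step-size constant, and the inner step-size offset.

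## 1 Introduction

In bilevel optimization, an outer objective is evaluated at the minimizer of an inner one. Its gradient, the *hypergradient*, involves that minimizer and a linear system in the inner Hessian. When the objectives are spread over a network, no agent can compute either quantity alone. When only function values are available, every derivative must also be estimated.

Anonymous (2027), called the *source paper* below, introduced DZBO for this setting and proved its convergence (Theorem 5.5 and Corollary 5.6 there). Three parts of that analysis account for most of its length. First, the lower-level error is split into an average and a disagreement, which feed into each other. Second, the sensitivity oracle adds a tracker error, giving three coupled inequalities. Third, both subroutines are compared with targets defined at disagreeing local states. These targets must then be related to the true hypergradient, separately for matrix and vector states.

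Heterogeneity and tracking have a common feature, however: each adds to the update a term whose network average is zero. We therefore ask: *Can one estimate for zero-average terms replace the coupled recursions?*

### 1.1 Main Contributions

The algorithm and its rate are due to the source paper. Our contribution is the proof.

- **One inequality for both subroutines.** Lemma A.4 gives a decentralized step the same form of recursion as a step of ordinary stochastic gradient descent. No disagreement term appears in it.
- **One argument for all modes.** In every mode, the mean update direction approximates the same Lipschitz function of the local states. This replaces the target-perturbation and alignment lemmas. Smoothed minimizers, Stein's identity, and differentiation under the expectation are not needed.
- **The full theorem under fewer restrictions.** Theorem 5.4 covers every $K\ge1$, every outer step-size constant, and every positive inner offset. Its constant depends on the network only through the mixing factor.

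## 2 Related Work

**Zeroth-order and decentralized bilevel optimization.** Gaussian difference estimators were analyzed by Nesterov & Spokoiny (2017) and applied at both levels by Aghasi & Ghadimi (2025). The source paper contains the only earlier proof of the DZBO theorem that we know of. We keep three of its ideas: integral formulas for the estimators' second moments, bounding the outer directions before treating the warm start, and telescoping the averaged linear iteration. The last belongs to the averaging method of Polyak & Juditsky (1992).

We also use the fact that a linear solver needs only a small bias and a bounded second moment. This appears in Ghadimi & Wang (2018) and Arbel & Mairal (2022), and, closest to our setting, in Chen et al. (2023). The outer descent argument is standard (Ghadimi & Lan, 2013), as is polynomial weighting of the inner recursion (Lacoste-Julien et al., 2012).

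**Analyses of decentralized gradient methods.** The usual approach couples optimization and consensus errors (Koloskova et al., 2020; Pu & Nedić, 2021). The one-step Lyapunov analysis of Alghunaim (2026) uses the zero average of the tracking correction and still combines two coupled recursions. Larsson & Michelusi (2025) and Versini et al. (2026) instead use contraction of the stacked iteration. They take a symmetric mixing matrix and separately bound the displacement of a fixed point that depends on the step size. Vlaski & Sayed (2020) exploit perturbations that cancel in the network average for privacy.

Like Larsson & Michelusi, we use the stacked error and mean Hessians. Our additional step is to compare each update with a local update having the same average, which requires neither a fixed point nor symmetry. Table 1 shows the effect on the proof.

**Table 1: Structure of the two proofs.**

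| Step | Source paper | This note |
|---|---|---|
| Lower level | Two coupled recursions | One scalar recursion |
| Oracle stability | Three coupled recursions | One scalar induction |
| Lower-level targets | Smoothed, local-state, and true minimizers | True minimizer |
| Passage to $\nabla\Phi$ | Separate matrix and vector alignment | One Lipschitz map |
| Direct mode | Separate extension | Same argument |

## 3 Problem Formulation and Preliminaries

**Bilevel objective.** Agent $i\in\{1,\dots,n\}$ holds $f_i=\mathbb E F_i(\cdot;\phi_i)$ and $g_i=\mathbb E G_i(\cdot;\xi_i)$, which are functions of $z=(x,y)\in\mathbb R^p\times\mathbb R^q$. The objective is
$$\Phi(x)=\frac1n\sum_i f_i(x,y^*(x)),\qquad y^*(x)=\arg\min_y\frac1n\sum_i g_i(x,y).$$
We write $|\cdot|$ for the Euclidean or Frobenius norm.

**Zeroth-order information.** At a point $z$, for directions $w,w'$ and radii $\tau,\tau'>0$, put
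$$\Delta_wQ=\frac{Q(z+\tau w)-Q(z)}{\tau},\qquad \Delta_{w,w'}Q=\frac1{4\tau\tau'}\sum_{s,s'=\pm1}ss'\,Q(z+s\tau w+s'\tau'w').$$
Let $u\in\mathbb R^p$ and $v,v'\in\mathbb R^q$ be independent standard Gaussians, viewed as directions in the $x$-block and the $y$-block respectively. DZBO uses the estimators
$$\begin{gathered}
\hat a_i=(\Delta_uF_i)\,u,\qquad \hat b_i=(\Delta_vF_i)\,v,\qquad \hat d_i=(\Delta_vG_i)\,v,\\
\hat H_i=(\Delta_{v,v'}G_i)\,\tfrac12(vv'^\top+v'v^\top),\qquad \hat J_i=(\Delta_{u,v}G_i)\,uv^\top,\\
\mathcal H_i(U)=|U|\,(\Delta_{v,U/|U|}G_i)\,v,\qquad \mathcal J_i(U)=|U|\,(\Delta_{u,U/|U|}G_i)\,u .
\end{gathered}\tag{1}$$
In the last line $U\in\mathbb R^q$, and both values are zero when $U=0$. Each call has prescribed radii and uses one sample at all its query points.

**Network and standing assumptions.** An *array* $X=(X_1,\dots,X_n)$ assigns a vector or matrix to each agent. A single vector or matrix is identified with the constant array, and products such as $AX=(A_iX_i)_i$ are taken agent by agent. For the mixing matrix $W=(w_{ij})$, set
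$$(WX)_i=\sum_jw_{ij}X_j,\quad \bar X=\frac1n\sum_iX_i,\quad X^\perp=X-\bar X,\quad \|X\|^2=\frac1n\sum_i\mathbb E|X_i|^2 .$$
Note that $\|\cdot\|$ includes the expectation.

The following assumptions are those of the source paper, with their upper bounds merged into one constant $L$.

**Assumption 3.1 (Network connectivity).** $W$ is doubly stochastic, is supported on the communication graph, and has spectral norm $\rho:=\|W-\mathbf 1\mathbf 1^\top/n\|_2<1$.

**Assumption 3.2 (Lower-level geometry).** Each $g_i(x,\cdot)$ is $\lambda$-strongly convex, and $\nabla_yg_i$ is $L$-Lipschitz in $z$.

**Assumption 3.3 (Smoothness).** The functions $f_i,g_i$ are $C^2$. The derivatives $\nabla f_i$, $\nabla^2_{yy}g_i$ and $\nabla^2_{xy}g_i$ are $L$-Lipschitz, and $|\nabla f_i|,|\nabla^2_{xy}g_i|\le L$.

**Assumption 3.4 (Oracle regularity).** The sample functions are almost surely $C^2$ and have integrable values. At every point, $\nabla F_i$, $\nabla^2_{yy}G_i$ and $\nabla^2_{xy}G_i$ have second moments at most $L^2$. Moreover,
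$$\mathbb E|\nabla_yG_i(x,y^*(x);\xi_i)|^2\le L^2\quad\text{for all }x.\tag{2}$$
The sample and directions of each call are independent of one another and of the past.

**Assumption 3.5 (Lower boundedness).** $\Phi\ge\Phi_{\inf}>-\infty$.

The source paper also assumes independence across agents and a version of (2) for disagreeing $x_i$. We need neither.

Assumptions 3.2 and 3.3 give $\lambda I\preceq\nabla^2_{yy}g_i\preceq LI$. Orthogonality and Assumption 3.1 give
$$\|X\|^2=\|\bar X\|^2+\|X^\perp\|^2,\qquad \overline{WX}=\bar X,\qquad \|(WX)^\perp\|\le\rho\|X^\perp\|.\tag{3}$$
In particular, $\|WX\|\le\|X\|$.

## 4 Decentralized Zeroth-Order Bilevel Optimization

We restate DZBO in array notation. The iterates are unchanged, although we place the final estimator calls inside the sensitivity oracle.

### 4.1 Zeroth-Order Sensitivity Tracking

The three modes differ as follows.

| Mode | State $U_i$ | Residual $\Gamma_i$ | Output $h_i$ |
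|---|---|---|---|
| full | $\mathbb R^{q\times p}$ | $\hat H_iU_i-\hat J_i^\top$ | $\hat a_i-\tilde U_i^\top\hat b_i$ |
| vector | $\mathbb R^q$ | $\hat H_iU_i-\hat b_i$ | $\hat a_i-\hat J_i\tilde U_i$ |
| direct | $\mathbb R^q$ | $\mathcal H_i(U_i)-\hat b_i$ | $\hat a_i-\mathcal J_i(\tilde U_i)$ |

> **Algorithm 1 (Sensitivity oracle).** The input is an array $\theta$ of points. Every estimator of agent $i$ is a fresh call at $\theta_i$.
>
> 1. Set $U^0=D^{-1}=\Gamma^{-1}=0$.
> 2. For $t=0,\dots,N-1$, form the residual $\Gamma^t$ at $U^t$ and set
> $$D^t=WD^{t-1}+\Gamma^t-\Gamma^{t-1},\qquad U^{t+1}=WU^t-\gamma D^t.$$
> 3. Set $\tilde U=N^{-1}\sum_{t=1}^NU^t$ and return $h$.

### 4.2 Outer Updates and the Complete Algorithm

> **Algorithm 2 (DZBO).** Start from a common point $x_0$ and an array $y_0^0$. For $k=0,\dots,K-1$:
>
> 1. For $t=0,\dots,T-1$, set $y_k^{t+1}=Wy_k^t-\beta_t\hat d$, where $\hat d_i$ is a fresh call at $(x_{k,i},y^t_{k,i})$.
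> 2. Obtain $h_k$ from Algorithm 1 at $\theta_k=(x_k,y_k^T)$.
> 3. Set $x_{k+1}=Wx_k-\alpha h_k$ and $y_{k+1}^0=y_k^T$.
>
> Return $x_R$, where $R$ is uniform on $\{0,\dots,K-1\}$ and independent of the run.

**Parameter conditions.** Put $\sigma=K^{-1/4}$. Fix any $c\ge1$, $A_1\ge2/\lambda$ and $A_2>0$, and require
$$\frac\alpha{\sigma^2},\ \frac\gamma\sigma,\ T\sigma^2,\ N\sigma^2\in[1/c,\,c],\qquad \text{all radii}\le c\sigma,\qquad \beta_t=\frac{A_1}{t+A_2}.\tag{4}$$
The schedules of the source paper, given in its equations (7), (25), (72) and Corollary B.3, satisfy (4) for some $c$.

## 5 Convergence Analysis

From now on, Assumptions 3.1–3.5 and (4) hold, and the mode is arbitrary. The constants $C$ and $K_0$ may increase from line to line. They depend only on $p,q,\rho,\lambda,L,c,A_1,A_2$. All proofs are in Appendix A.

### 5.1 Approximation Error Bounds

The inner loop is compared directly with the true minimizer at the averaged outer iterate.

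**Theorem 5.1 (Inner loop).** *If $x_k$ and $y_k^0$ are square integrable and $B_k:=\|y_k^0-y^*(\bar x_k)\|^2$, then*
$$\|y_k^T-y^*(\bar x_k)\|^2\le C\big(\sigma^4B_k+\sigma^2+\|x_k^\perp\|^2\big).$$

For an array $\theta$, let $a_i,b_i,H_i,J_i$ be the values of $\nabla_xf_i,\nabla_yf_i,\nabla^2_{yy}g_i,\nabla^2_{xy}g_i$ at $\theta_i$. Define
$$\Psi(\theta)=\bar a-\bar J\bar H^{-1}\bar b.$$
All three modes estimate this vector.

**Theorem 5.2 (Sensitivity oracle).** *For $K\ge K_0$ and every deterministic $\theta$, Algorithm 1 satisfies*
$$\|h\|\le C,\qquad |\mathbb E\bar h-\Psi(\theta)|\le C\sigma.$$

### 5.2 Outer Convergence and Resource Complexity

**Lemma 5.3 (Warm-start stability).** *If $B_0<\infty$ and $K\ge K_0$, then for all $k<K$,*
$$\|h_k\|\le C,\qquad \big\|\theta_k-(\bar x_k,y^*(\bar x_k))\big\|^2\le C(\sigma^2+\sigma^4B_0).$$

**Theorem 5.4 (Convergence rate of DZBO).** *If $B_0<\infty$, then for every $K\ge1$,*
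$$\frac1K\sum_{k=0}^{K-1}\mathbb E|\nabla\Phi(\bar x_k)|^2\le C\left(\frac{1+\Phi(x_0)-\Phi_{\inf}}{\sqrt K}+\frac{B_0}K\right).$$

Since the agents share $x_0$, our $B_0$ equals that of the source paper. Theorem 5.4 therefore contains its Theorem 5.5 and the direct-mode rate in its Corollary B.3.

**Corollary 5.5 (Resource complexity).** *Fix the problem, the network, and an initialization with $B_0<\infty$. For $0<\epsilon\le1$, DZBO attains $\mathbb E|\nabla\Phi(\bar x_R)|^2\le\epsilon$ with $\mathcal O(\epsilon^{-3})$ function values per agent and $\mathcal O(\epsilon^{-3})$ communication rounds.*

## 6 Conclusion

Mixing absorbs a zero-average perturbation at a cost quadratic in its size. In DZBO this applies to both heterogeneity and the tracking correction, so each costs the same order as sampling noise. The estimates can then be proved in sequence: bounded outer directions, outer consensus, lower-level accuracy, and descent.

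## AI Use Statement

This note was written by an AI model. Its proofs have not been machine-checked.

## A Technical Lemmas and Convergence Proofs

Sections A.1 and A.2 record routine facts about the objective and the estimators. Section A.3 proves the central inequality, and Sections A.4 and A.5 apply it to the two subroutines. Section A.6 completes the outer argument. We write $O(\sigma)$ for a term whose norm $\|\cdot\|$ is at most $C\sigma$.

### A.1 Regularity and Smoothness

**Lemma A.1.** *The map $\Psi$ is bounded by $C$, and $|\Psi(\theta)-\Psi(\theta')|\le C\|\theta-\theta'\|$ for deterministic arrays. Moreover, $\nabla\Phi(x)=\Psi(x,y^*(x))$, and both $y^*$ and $\nabla\Phi$ are $C$-Lipschitz.*

*Proof.* The averages $\bar a,\bar b,\bar H,\bar J$ are bounded Lipschitz functions of $\theta$. So is $\bar H^{-1}$, because $\bar H\succeq\lambda I$ and $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$. Sums and products preserve this property, which proves the claims about $\Psi$.

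The implicit function theorem, applied to $\sum_i\nabla_yg_i(x,y^*(x))=0$, shows that $y^*$ has Jacobian $-\bar H^{-1}\bar J^\top$, evaluated at $(x,y^*(x))$. This is bounded, so $y^*$ is Lipschitz. The chain rule gives $\nabla\Phi(x)=\Psi(x,y^*(x))$, a composition of Lipschitz maps. ∎

### A.2 Zeroth-Order Estimators

**Lemma A.2.** *Fix an agent $i$, a point $z$, and $U\in\mathbb R^q$. Evaluate all derivatives and estimators at $z$.*

1. *The estimators $\hat a_i,\hat b_i,\hat H_i,\hat J_i$ have $L^2$ norm at most $C$. Their means are within $C\sigma$ of $a_i,b_i,H_i,J_i$.*
2. *The estimators $\mathcal H_i(U),\mathcal J_i(U)$ have $L^2$ norm at most $C|U|$. Their means are within $C\sigma|U|$ of $H_iU,J_iU$.*
3. *For any $z^\circ=(x^\circ,y^*(x^\circ))$, the estimator $\hat d_i$ has $L^2$ norm at most $C(1+|z-z^\circ|)$. Its mean is within $C\sigma$ of $\nabla_yg_i(z)$.*

*Proof.* By homogeneity, take $|U|=1$. For a $C^2$ function $Q$,
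$$\Delta_wQ=\int_0^1\partial_wQ(z+s\tau w)\,ds,\qquad \Delta_{w,w'}Q=\frac14\iint_{[-1,1]^2}\partial_w\partial_{w'}Q(z+s\tau w+s'\tau'w')\,ds\,ds'.\tag{5}$$
Condition on the directions, and put $\omega=1+|u|+|v|+|v'|$. All moments of $\omega$ are finite. Each estimator in (1) is a difference quotient times a factor of norm at most $\omega^2$.

*Means.* A quotient is a linear combination of function values, so averaging over the sample replaces $F_i,G_i$ by $f_i,g_i$. By (5) and the Lipschitz assumptions, the result is within $C\sigma\omega^3$ of the corresponding directional derivative at $z$. Thus, up to $O(\sigma)$, the seven estimators have the same means as
$$uu^\top a_i,\quad vv^\top b_i,\quad vv^\top\nabla_yg_i,\quad \operatorname{sym}(vv^\top H_iv'v'^\top),\quad uu^\top J_ivv^\top,\quad vv^\top H_iU,\quad uu^\top J_iU,$$
where $\operatorname{sym}$ denotes the symmetric part. The directions are independent with identity covariance, so these means are as claimed.

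*Second moments.* Apply (5) to the sample functions. By Minkowski's inequality and Assumption 3.4, every quotient except that of $\hat d_i$ has conditional $L^2$ norm at most $C\omega^2$. For the remaining one, integrate the derivative of $\nabla_yG_i$ along the segment from $z^\circ$ to any $z'$ and use (2):
$$\big(\mathbb E|\nabla_yG_i(z';\xi_i)|^2\big)^{1/2}\le L+2L|z'-z^\circ|.$$
By (5), that quotient has conditional $L^2$ norm at most $C\omega^2(1+|z-z^\circ|)$. Multiply these bounds by $\omega^2$, square, and average over the directions. ∎

Since each call is independent of the past, Lemma A.2 also holds conditionally when $z$, $z^\circ$ and $U$ are determined by the past.

### A.3 Auxiliary Bounds

Part (a) of the next lemma is the usual consensus estimate. Part (b) is the usual weighted Young inequality, with the weight chosen to use the entire spectral gap.

**Lemma A.3 (Mixing).**

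*(a) If $X_{t+1}=WX_t+S_t$ and $X_0^\perp=0$, then $\|X_{t+1}^\perp\|\le(1-\rho)^{-1}\max_{s\le t}\|S_s\|$.*

*(b) If $\bar S=0$, then $\|WX+S\|^2\le\|X\|^2+\|S\|^2/(1-\rho^2)$.*

*Proof.* For (a), iterate $\|X_{t+1}^\perp\|\le\rho\|X_t^\perp\|+\|S_t\|$. For (b), use (3) and then Cauchy–Schwarz with the unit vector $(\rho,\sqrt{1-\rho^2})$:
$$\|WX+S\|^2\le\|\bar X\|^2+(\rho\|X^\perp\|+\|S\|)^2\le\|\bar X\|^2+\|X^\perp\|^2+\frac{\|S\|^2}{1-\rho^2}.\qquad∎$$

The central inequality uses only two features of a direction $D$: its size and the conditional mean of its network average.

**Lemma A.4 (One-step inequality).** *Let $e,D$ be square-integrable arrays, and let $A_i$ be symmetric matrices with $\lambda I\preceq A_i\preceq LI$. Suppose $e$ and $A$ are measurable with respect to a $\sigma$-field $\mathcal G$, and put $r=\mathbb E[\bar D\mid\mathcal G]-\overline{Ae}$. Then for every $\tau>0$,*
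$$\|We-\tau D\|^2\le(1-\lambda\tau)\|e\|^2+\frac\tau\lambda\|r\|^2+C\tau^2\big(\|e\|^2+\|D\|^2\big).$$

*Proof.* Take the comparison direction $M=(Ae)^\perp+\bar D$. It satisfies
$$\bar M=\bar D,\qquad \mathbb E[M\mid\mathcal G]=Ae+r,\qquad \|M\|\le L\|e\|+\|D\|.$$
In the identity
$$We-\tau D=W(e-\tau M)+\tau(WM-D),$$
the last term has average zero. Lemma A.3(b) therefore gives
$$\|We-\tau D\|^2\le\|e-\tau M\|^2+\frac{\tau^2(\|M\|+\|D\|)^2}{1-\rho^2}.$$
Expand the first square on the right and condition its cross term on $\mathcal G$:
$$\|e-\tau M\|^2\le(1-2\lambda\tau)\|e\|^2+2\tau\|e\|\,\|r\|+\tau^2\|M\|^2.$$
Finally, use $2\|e\|\,\|r\|\le\lambda\|e\|^2+\|r\|^2/\lambda$. ∎

### A.4 Proof of Theorem 5.1

*Proof strategy.* We apply Lemma A.4 to the distance from $y^*(\bar x_k)$, placing the estimator bias and the outer disagreement in $r$.

Drop the index $k$. Put $y^\circ=y^*(\bar x)$, $e^t=y^t-y^\circ$ and $\kappa=\sigma+\|x^\perp\|$. Then $e^{t+1}=We^t-\beta_t\hat d$. We have
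$$\nabla_yg_i(\bar x,y_i^t)=\nabla_yg_i(\bar x,y^\circ)+A_i^te_i^t,\qquad A_i^t=\int_0^1\nabla^2_{yy}g_i(\bar x,y^\circ+se_i^t)\,ds.$$
The terms $\nabla_yg_i(\bar x,y^\circ)$ average to zero, and replacing $\bar x$ by $x_i$ changes the left side by at most $L|x_i-\bar x|$.

Apply Lemma A.4 with $e=e^t$, $D=\hat d$, $A=A^t$, and $\mathcal G$ the past before step $t$. By Lemma A.2(3),
$$\|r\|\le C\kappa,\qquad \|\hat d\|\le C(1+\kappa+\|e^t\|).$$
Write $s_t=t+A_2$. Since $\lambda\beta_t\ge2/s_t$ and $s_t\ge A_2$, we obtain
$$\|e^{t+1}\|^2\le\Big(1-\frac2{s_t}+\frac C{s_t^2}\Big)\|e^t\|^2+\frac C{s_t^2}+\frac{C\kappa^2}{s_t}.$$
Multiply by $s_{t+1}^2$ and use $(s+1)^2(1-2/s)\le s^2$. The quantities $E_t=s_t^2\|e^t\|^2$ satisfy
$$E_{t+1}\le(1+C/s_t^2)E_t+C(1+T\kappa^2)\qquad(t<T).$$
The product $\prod_{t\ge0}(1+C/s_t^2)$ is finite, so $E_T\le C(\|e^0\|^2+T+T^2\kappa^2)$. Divide by $s_T^2\ge T^2$ and use $1/T\le c\sigma^2$. ∎

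### A.5 Proof of Theorem 5.2

*Proof strategy.* Lemma A.4, centered at the origin, shows that the states are bounded. Telescoping their network average then identifies the mean output.

Let $P_i=J_i^\top$ in full mode and $P_i=b_i$ otherwise, so that $\|P\|\le L$. Write $\mathbb E_t$ for conditioning on the past before $\Gamma^t$ is drawn. In every mode, Lemma A.2 gives
$$\|\Gamma^t\|\le C(1+\|U^t\|),\qquad \|\mathbb E_t\Gamma^t-(HU^t-P)\|\le C\sigma(1+\|U^t\|).\tag{6}$$

**Stability.** Let $m_t=\max_{s\le t}\|U^s\|^2$. Averaging the tracker update gives $\bar D^t=\bar\Gamma^t$. Lemma A.3(a), started from $D^{-1}=0$, gives $\|(D^t)^\perp\|\le C\max_{s\le t}\|\Gamma^s\|$. Hence
$$\bar D^t=\bar\Gamma^t,\qquad \|D^t\|^2\le C(1+m_t).\tag{7}$$
Apply Lemma A.4 with $e=U^t$, $D=D^t$ and $A=H$. By (6) and (7), $\|r\|^2\le C(1+\sigma^2m_t)$. Since $\gamma\le c\sigma$ and $\sigma\le1$, there is a constant $C_1$ such that
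$$\|U^{t+1}\|^2\le(1-\lambda\gamma)\|U^t\|^2+C_1\gamma(1+\sigma m_t).$$
Put $m=2C_1/\lambda$, and choose $K_0$ so that $\lambda\gamma\le1$ and $\sigma m\le1$ for $K\ge K_0$. If $m_t\le m$, then
$$\|U^{t+1}\|^2\le(1-\lambda\gamma)m+2C_1\gamma=m.$$
As $U^0=0$, induction gives $m_N\le m$. Now (7) gives $\|D^t\|\le C$, and Lemma A.3(a) gives $(U^t)^\perp=O(\sigma)$ for $t\le N$.

**Averaging.** Put $V=N^{-1}\sum_{t=0}^{N-1}\bar U^t$. Then
$$\tilde U-V=\frac1N\sum_{t=1}^N(U^t)^\perp+\frac{\bar U^N}N=O(\sigma).$$
Sum the identities $\bar U^{t+1}=\bar U^t-\gamma\bar\Gamma^t$ and take expectations. By (6) and $\overline{HU^t}=\bar H\bar U^t+O(\sigma)$,
$$-\frac{\mathbb E\bar U^N}{\gamma N}=\frac1N\sum_{t=0}^{N-1}\mathbb E\bar\Gamma^t=\bar H\,\mathbb EV-\bar P+O(\sigma).$$
The left side is $O(\sigma)$ because $1/(\gamma N)\le c^2\sigma$. Since $\bar H\succeq\lambda I$, it follows that
$$\mathbb E\tilde U=\bar H^{-1}\bar P+O(\sigma).\tag{8}$$

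**Output.** The final calls are independent of $\tilde U$, and $\|\tilde U\|\le C$. Lemma A.2 thus gives $\|h\|\le C$ and
$$\mathbb Eh=\begin{cases}a-(\mathbb E\tilde U)^\top b+O(\sigma)&\text{in full mode},\\ a-J\,\mathbb E\tilde U+O(\sigma)&\text{otherwise}.\end{cases}$$
Substitute (8) and average over the agents. Since $\bar H$ is symmetric, both cases give $\mathbb E\bar h=\bar a-\bar J\bar H^{-1}\bar b+O(\sigma)$. ∎

### A.6 Proof of Theorem 5.4

*Proof of Lemma 5.3.* Theorem 5.2 is uniform in $\theta$, so conditioning on $\theta_k$ gives $\|h_k\|\le C$. Consequently $\|\bar x_{k+1}-\bar x_k\|\le C\alpha$, and Lemma A.3(a) gives $\|x_k^\perp\|\le C\alpha\le C\sigma^2$. By Theorem 5.1 and the Lipschitz continuity of $y^*$,
$$B_{k+1}\le2\|y_k^T-y^*(\bar x_k)\|^2+C\alpha^2\le C\sigma^4B_k+C.$$
Enlarge $K_0$ so that the coefficient of $B_k$ is at most $1/2$. Then $B_k\le B_0+C$ for all $k$. Insert this and the bound on $x_k^\perp$ into Theorem 5.1. ∎

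*Proof of Theorem 5.4.* Lemma A.1 gives $|\nabla\Phi|\le C$, which settles $K<K_0$ after enlarging $C$.

Let $K\ge K_0$. Let $\mathcal F_k$ be the past just before Algorithm 1 is called at $\theta_k$, and put $\zeta_k=\mathbb E[\bar h_k\mid\mathcal F_k]-\nabla\Phi(\bar x_k)$. Theorem 5.2, Lemma A.1 and Lemma 5.3 give
$$\|\zeta_k\|^2\le C\sigma^2+2\big\|\Psi(\theta_k)-\Psi(\bar x_k,y^*(\bar x_k))\big\|^2\le C(\sigma^2+\sigma^4B_0).$$
We have $\bar x_{k+1}=\bar x_k-\alpha\bar h_k$ with $\|\bar h_k\|\le C$. Since $\nabla\Phi$ is Lipschitz,
$$\begin{aligned}
\mathbb E\Phi(\bar x_{k+1})&\le\mathbb E\Phi(\bar x_k)-\alpha\,\mathbb E\langle\nabla\Phi(\bar x_k),\nabla\Phi(\bar x_k)+\zeta_k\rangle+C\alpha^2\\
&\le\mathbb E\Phi(\bar x_k)-\frac\alpha2\mathbb E|\nabla\Phi(\bar x_k)|^2+\frac\alpha2\|\zeta_k\|^2+C\alpha^2 .
\end{aligned}$$
These expectations are finite because $\Phi$ is Lipschitz and $\bar x_k$ is square integrable. Summing over $k$ yields
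$$\frac1K\sum_{k=0}^{K-1}\mathbb E|\nabla\Phi(\bar x_k)|^2\le\frac{2(\Phi(x_0)-\Phi_{\inf})}{\alpha K}+C(\alpha+\sigma^2+\sigma^4B_0).$$
The theorem follows from (4) and $\sigma^2=K^{-1/2}$. ∎

*Proof of Corollary 5.5.* The index $R$ is independent of the run, so $\mathbb E|\nabla\Phi(\bar x_R)|^2$ is the average bounded in Theorem 5.4. Thus $K=\mathcal O(\epsilon^{-2})$ suffices. Each outer step uses at most $2T+8N+6$ function values per agent. It takes $T+N+1$ rounds, since $U^t$ and $D^{t-1}$ can be sent together. Both totals are $\mathcal O(K^{3/2})=\mathcal O(\epsilon^{-3})$. ∎

## B Limitations and Future Work

**Assumptions and scope.** Lemma A.4 uses strong convexity of every $g_i$, which the main theorem of the source paper assumes. We do not reprove that paper's mean-square bounds for the auxiliary states, since the main theorem needs only the mean (8). Nor do we recover its abstract Theorem A.10, which requires positivity only of the averaged operator.

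**The role of tracking.** The tracker enters our proof only through (7), which also holds for $D^t=\Gamma^t$. Theorem 5.4 therefore remains true when tracking is removed from Algorithm 1. Any benefit of tracking under these schedules would have to be shown by a finer analysis. Like the original theorem, ours leaves the dependence on dimension and spectral gap implicit and claims no linear speedup in $n$.
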